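# Robust Flows with Losses under One, Two and Three Uncertainty Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a maximum flow problem in which every node passes on only a fraction of its inflow. The fractions are uncertain, some can be improved in advance, and the flow is chosen once they are known. Goerigk and Ndiaye proposed this two-stage model for evacuation planning and kept only the extreme points of a budgeted uncertainty set. As the uncertainty lies in the recourse matrix, these points need not contain the worst case. We study the full polytope, with one budget for each of $r$ disjoint regions.

For $r=1$, the worst-case value and some worst-case scenario are rational or quadratic irrational, and deciding whether the value is below a threshold is NP-complete. For $r=2$, the value can have algebraic degree $2^{\Omega(\sqrt n)}$ on $n$ nodes. For $r=3$, the threshold question is complete for the existential theory of the reals, $\exists\mathbb R$. Hence no exact mixed-integer linear formulation of it can be built in polynomial time unless $\mathrm{NP}=\exists\mathbb R$. If $r=3$ and improvements are divisible, deciding whether the optimal robust value strictly exceeds a threshold is $\exists\forall\mathbb R$-complete. The last three results hold in acyclic networks whose source-sink paths have four arcs. They concern exact values, with data encoded in binary.

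**Keywords:** network flow; flow with losses; adjustable robustness; random recourse; budgeted uncertainty; existential theory of the reals

## 1 Introduction

Flows with losses are a classic extension of network flows, see, e.g., [Way99]. In evacuation planning, the flow consists of people, and the loss at a node describes the danger of passing through it. Goerigk and Ndiaye [GN16] added two features to this model: a planner may make some nodes safer, and the losses are uncertain. The result is an adjustable robust problem in the sense of [BTGGN04].

Exact methods for such problems alternate between choosing a plan and finding its worst scenario, see [ZZ13, AP16]. If the recourse matrix is fixed, it suffices to search the extreme points of the uncertainty set. Here, however, the uncertain losses multiply the flow variables. For tractability, [GN16] replaces the budgeted polytope of [BS04] by its extreme points, and then finds the worst of these with a mixed-integer program.

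This changes the problem. For example, moderate damage to two escape routes can be worse than severe damage to either one. We ask what the true worst case looks like, and whether a mixed-integer program can find it. We also allow separate budgets for separate regions, as in [GL21].

We briefly review related work. Maximum flow interdiction is NP-hard [Woo93], and so is the nominal improvement problem with losses [GN16]. The closest complexity results are due to Poss, Kurtz, Goerigk and Henke [PKGH26], who classify two-stage robust linear problems with a fixed recourse matrix. With continuous recourse and any decision-independent uncertainty polyhedron, these are coNP-complete for a continuous first stage and $\Sigma_2^p$-complete for an integer one. For a continuous first stage and decision-dependent polyhedra, they show $\exists\mathbb R$-hardness and membership in $\exists\forall\mathbb R$.

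With an uncertain recourse matrix, the search for a worst scenario has bilinear constraints, so $\exists\mathbb R$-hardness is to be expected for general matrices and polytopes. Our setting is much more restricted. The recourse is a single-commodity flow, every parameter occurs at one node, the flow value is monotone in all parameters, and only $r$ inequalities couple them.

Our reductions start from results of Schaefer and Štefankovič [SŠ24] and of Bläser, Dutta and Jindal [BDJ25]. Taylor expansions at very small scales were used for $\exists\mathbb R$-hardness by Miltzow and Schmiermann [MS24], in a setting where arbitrarily many exact addition constraints are available. The matrix in Section 4.1 is inspired by the fact that nonnegative symmetric matrices with zero diagonal can have only two nonpositive eigenvalues [CFJK13]. Algebraic degree as an obstacle to exact optimization goes back at least to [Baj88].

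**Contributions and overview.** Section 2 introduces the model. In Section 3 we show that for one budget, some worst-case dual solution consists of at most two rigid components. This gives short certificates over the full polytope (Theorem 1). Section 4 translates constraints on sums of ratios into networks. We use it in Section 5 to show that two budgets lead to unbounded algebraic degree (Theorem 2). Section 6 contains the main results. With three budgets, finding a violated scenario is $\exists\mathbb R$-complete (Theorem 3), and the strict threshold problem for divisible improvements is $\exists\forall\mathbb R$-complete (Theorem 4). Section 7 concludes the paper.

## 2 Robust Flows with Losses

### 2.1 Model

Let $G=(V,A)$ be a directed graph with source $s$ and sink $t$, where no arc enters $s$ or leaves $t$. We write $V'=V\setminus\{s,t\}$. Given a supply $S$, capacities $u_{ij}$ and factors $p_j\in[0,1]$, the flow with losses problem is

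$$
\begin{aligned}
f^*(p)=\max\ &\sum_{(i,t)\in A}f_{it}\\
\text{s.t. }&\sum_{(s,i)\in A}f_{si}\le S\\
&p_j\sum_{(i,j)\in A}f_{ij}=\sum_{(j,q)\in A}f_{jq}&&\forall j\in V'\\
&0\le f_{ij}\le u_{ij}&&\forall (i,j)\in A.
\end{aligned}
$$

Each factor lies in an interval $[\underline p_j,\overline p_j]$. The nodes with $\underline p_j<\overline p_j$ are partitioned into regions $V_1,\dots,V_r$ with budgets $K_1,\dots,K_r\ge0$, and

$$
\mathcal U=\Big\{p:\ p_j=\overline p_j-(\overline p_j-\underline p_j)w_j,\ \ w\in[0,1]^{V'},\ \ \sum_{j\in V_k}w_j\le K_k\ \ \forall k\Big\}.
$$

Node $j$ can be improved by $\hat p_j\in[0,1-\overline p_j]$ at cost $c_j$. We set

$$
WC(z)=\min_{p\in\mathcal U}f^*\big((p_j+\hat p_jz_j)_{j\in V'}\big),\qquad
OPT=\max\Big\{WC(z):\sum_jc_jz_j\le B\Big\}.
$$

Improvements are *binary* if $z\in\{0,1\}^{V'}$, as in [GN16], and *divisible* if $z\in[0,1]^{V'}$. A fixed rational $z$ can be absorbed into the intervals, in which case we just write $WC$. All data are rational and encoded in binary.

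### 2.2 Evaluating a solution

Write $a^+=\max\{a,0\}$ and

$$
\Phi(x,y)=Sy_s+\sum_{(i,j)\in A}u_{ij}(x_j-y_i)^+ .
$$

Linear programming duality gives

$$
f^*(p)=\min\big\{\Phi(x,y):\ y\in[0,1]^{V\setminus\{t\}},\ x_t=1,\ x_j=p_jy_j\ \ \forall j\in V'\big\}.\tag{1}
$$

The bounds on $y$ are valid because truncating all $y_i$ to $[0,1]$ increases no term of $\Phi$. We call the variables $x_j$ and $y_i$ *potentials*.

As an example, consider two districts with 5 and 4 units of supply, and a shelter of capacity 3 that leads to the sink. The first district reaches the shelter with factor $p_1\in[0,\frac12]$, and the sink directly with factor $\frac15$. The second reaches the shelter without loss, and the sink directly with factor $p_2\in[\frac12,1]$. Then

$$
f^*(p)=\min_{x\in[0,1]}\ 5\max\{p_1x,\tfrac15\}+4\max\{x,p_2\}+3(1-x),
$$

and the minimum is attained at $x=p_2$. A single budget $K=1$ means $p_1+p_2\ge1$, so the adversary minimizes $3+p_2+\max\{5p_2(1-p_2),1\}$. The worst extreme point gives $4.75$, whereas $WC=(45+\sqrt5)/10\approx4.72$.

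### 2.3 Complexity classes

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The classes $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ are defined with two blocks of quantifiers and are complements of each other. We have $\mathrm{NP}\subseteq\exists\mathbb R$, and the inclusion is widely believed to be strict. We use two known results.

**Fact 1** ([BDJ25, Theorem 2.3]). *It is $\exists\mathbb R$-hard to decide whether a quartic form with rational coefficients takes a negative value. This holds even for biquadratic forms.*

**Fact 2** ([SŠ24, Corollary 1.3]). *It is $\forall\exists\mathbb R$-hard to decide sentences $\forall x\in[-1,1]^a\ \exists x'\in[-1,1]^b:\varphi(x,x')$, where $\varphi$ is built with $\wedge$ and $\vee$ from non-strict inequalities between arithmetic terms.*

Throughout, $|\cdot|$ denotes the Euclidean norm.

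## 3 One Budget

### 3.1 Structure of worst cases

For $r=1$ we can write $\mathcal U=\{p\in[\underline p,\overline p]:\sum_jd_jp_j\ge b\}$ with $d\ge0$. Consider the cone

$$
P=\big\{(x,y):\ x_t>0,\ \ 0\le y_i\le x_t\ \ \forall i,\ \ \underline p_jy_j\le x_j\le\overline p_jy_j\ \ \forall j\in V'\big\}
$$

and the function $R(x,y)=\sum_jd_jx_j/y_j$, where $x_j/y_j$ means $\overline p_j$ if $y_j=0$. This function is invariant under scaling and upper semicontinuous on $P$. By (1),

$$
WC=\min\{\Phi(x,y):\ (x,y)\in P,\ x_t=1,\ R(x,y)\ge b\},\tag{2}
$$

and a solution of (2) gives the scenario $p_j=x_j/y_j$.

A *link* is one of the equations

$$
x_j=y_i\ \ ((i,j)\in A),\qquad y_i=x_t,\qquad x_j=\underline p_jy_j,\qquad x_j=\overline p_jy_j .
$$

For a point of $P$, form the graph whose vertices are the positive potentials and whose edges are the satisfied links. We call its connected components the *components* of the point.

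Fix a real number $\alpha$. If each component $C$ is multiplied by a factor $\lambda_C$ close to 1, the point stays in $P$, and

$$
\Phi-\alpha x_t=\sum_Ca_C\lambda_C\tag{3}
$$

for suitable numbers $a_C$.

**Lemma 1.** *If $P_\alpha=\{(x,y)\in P:\Phi\le\alpha x_t\}$ is nonempty, then $R$ attains its maximum over $P_\alpha$ at a point with at most two components. If there are two, then $\Phi=\alpha x_t$ and both numbers $a_C$ are nonzero.*

*Proof.* The maximum exists because the slice $x_t=1$ is compact. Consider the following finite list of equations: all links, all equations stating that a potential is zero, and $\Phi=\alpha x_t$. Choose a maximizer that satisfies as many of them as possible, and suppose that it is not as claimed. We define a direction $e$ as follows.

1. Suppose there is a nonempty family of components, none containing $x_t$, such that $\Phi<\alpha x_t$ or the numbers $a_C$ of the family sum to zero. Put $e_C=1$ on this family and $e_C=0$ elsewhere.
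2. Otherwise $\Phi=\alpha x_t$. Hence $\sum_Ca_C=0$, and every $a_C$ is nonzero. There are then at least three components, and two of them, $C$ and $D$, have coefficients of the same sign. Put $e_C=1/a_C$, $e_D=-1/a_D$, and zero elsewhere.

Rescale by $\lambda_C=1+\theta e_C$. Let $I$ be the largest open interval around $0$ on which no further equation of the list becomes satisfied. On $I$, equation (3) remains valid, every satisfied equation stays satisfied, and the point stays in $P_\alpha$.

The interval is bounded, because all factors must be positive and no potential can exceed $x_t$. Some component is not rescaled, so $x_t$ is still positive at the endpoints of $I$. These therefore also give points of $P_\alpha$.

On $I$, every nonconstant term of $R$ is a positive multiple of $(1+\theta e')/(1+\theta e'')$ with $e'e''\le0$. The second derivative of this quotient is $2e''(e''-e')/(1+\theta e'')^3\ge0$. So $R$ is convex on $I$ and has an interior maximum, which makes it constant. By upper semicontinuity, an endpoint of $I$ gives another maximizer. It satisfies more equations, a contradiction. □

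### 3.2 Consequences

**Theorem 1.** *Let $r=1$.*

*(a) There is a rational $D\ge0$ such that $WC$ and all entries of some worst-case scenario have the form $q+q'\sqrt D$. Here $q,q',D$ are rationals of polynomial encoding length.*

*(b) If $\alpha\ge WC$ is rational, there is a rational $p\in\mathcal U$ of polynomial encoding length with $f^*(p)\le\alpha$.*

*(c) Deciding $WC\le\alpha$ and deciding $WC<\alpha$ are NP-complete. For binary improvements, deciding $OPT\ge\alpha$ and deciding $OPT>\alpha$ are in $\Sigma_2^p$.*

*Proof.* Let $\alpha\ge WC$, and take the point from Lemma 1 with $x_t=1$. By (2), it satisfies $R\ge b$. Following links along a spanning tree shows that the potentials in the component of $x_t$ are rationals of polynomial length. Those of a second component are such rationals times a common number $\lambda>0$. With one component, (a) and (b) follow at once. With two, we have locally

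$$
\Phi=A_0+A_1\lambda,\qquad R=B_0+B_1\lambda+B_2/\lambda,
$$

where all coefficients are rationals of polynomial length and $A_1\ne0$.

For rational $\alpha$, the equation $\Phi=\alpha$ determines a rational $\lambda$. This proves (b).

For (a), take $\alpha=WC$. If $R>b$ or $B_1=B_2=0$, a small change of $\lambda$ would decrease $\Phi$ and keep $R\ge b$, contrary to (2). Hence $\lambda$ is a root of the nonzero polynomial $B_1\lambda^2+(B_0-b)\lambda+B_2$.

The resulting solution of (2) can be checked and compared with a threshold in polynomial time. This gives all membership claims in (c).

For hardness we adapt Wood's reduction from Clique [Woo93]. Let $(V_0,E_0)$ be a graph and let $k\ge3$, with $|E_0|\ge\binom k2$. Create a node with factor $p_e\in[0,1]$ for each edge $e$, and a lossless node for each vertex. Use arcs of capacity 2 from $s$ to each edge and from each edge to its endpoints, and arcs of capacity 1 from the vertices to $t$. Put $S=2|E_0|$ and $K=|E_0|-\binom k2$.

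By the max-flow min-cut theorem, $f^*(p)=\min_{Y\subseteq V_0}\big(|Y|+2\sum_{e\not\subseteq Y}p_e\big)$. If $e(Y)$ counts the edges inside $Y$, then

$$
WC=\min_{Y\subseteq V_0}\ |Y|+2\Big(\tbinom k2-e(Y)\Big)^+ .
$$

A $k$-clique gives the value $k$. Every other set with $|Y|\ge k$ gives at least $k+1$. A set of size $k-i$ with $i\ge1$ gives at least $k-i+i(k-1)\ge k+1$. The threshold $k+\frac12$ completes the reduction. □

Note that every problem in NP can be written as a mixed-integer linear feasibility problem of polynomial size. For one budget, an exact formulation of the threshold problem over the full polytope therefore exists.

## 4 From Ratio Constraints to Networks

### 4.1 Admissible functions

Let $\psi(a)=a/(1+a)$, applied entrywise to vectors. We call a function of $\xi\in(-1,\infty)^N$ *admissible* if it has the form

$$
L(\xi)=\ell^\top\xi+\xi^\top W\psi(\xi),
$$

where $\ell$ and $W$ are rational, the off-diagonal entries of $W$ are nonnegative, and its column sums are nonpositive.

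Put $\mu_j=16^j$ and $m_k(\xi)=\sum_{j=1}^Nj^k\mu_j\xi_j$. Define a matrix $W^0$ by $W^0_{jj}=-\mu_j^2$ and, for $i<j$,

$$
W^0_{ij}=\mu_i\mu_j\big(4(j-i)^2-2\big)-\frac{\mu_i^2}{4N},\qquad W^0_{ji}=\frac{\mu_i^2}{4N}.
$$

**Lemma 2.** *Every rational matrix that differs from $W^0$ by at most $1/N$ in each entry defines an admissible function. Moreover,*

$$
\xi^\top W^0\xi=4m_0m_2-4m_1^2-m_0^2 .\tag{4}
$$

*Proof.* All off-diagonal entries of $W^0$ exceed $1/N$. Since $\sum_{d\ge1}(4d^2-2)16^{-d}<\frac14$, the sum of column $j$ is at most $\mu_j^2(-1+\frac14+\frac14)<-1$. For (4), expand $\sum_{i,j}\mu_i\mu_j(2(i-j)^2-1)\xi_i\xi_j$. □

Thus the quadratic part of $\xi^\top W^0\psi(\xi)$ vanishes on the subspace $T=\{m_0=m_1=0\}$, while there is room to perturb $W^0$ in every direction.

### 4.2 Construction

Let admissible functions $L_1,\dots,L_r$ be given, and define

$$
\Theta(\xi)=\max_kL_k(\xi)+|m_0(\xi)| .
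$$

Write $X_j=1+\xi_j$ and $X_0=1$. We have $\xi_i\psi(\xi_j)=X_i-1-X_i/X_j+X_0/X_j$. Hence, for a sufficiently large $\Lambda\ge3$,

$$
G_k(\xi):=\Lambda m_0(\xi)-L_k(\xi)=\sum_{e\in E_k}\beta_e\Big(\frac{X_{i(e)}}{X_{j(e)}}-1\Big)\qquad\text{with all }\beta_e>0 .
$$

The index sets $E_k$ are taken to be disjoint. We split every term into two halves, so that $|E_k|$ is even. Let $\Delta_e=\beta_{\min}/\beta_e$ and

$$
\Pi=\Big\{\pi:\ |\pi_e-1|\le\Delta_e\ \ \forall e,\quad\sum_{e\in E_k}\beta_e(\pi_e-1)\ge0\ \ \forall k\Big\}.
$$

With $\pi_e=1+\Delta_e-2\Delta_ew_e$, the last constraints become the integer budgets $\sum_{e\in E_k}w_e\le|E_k|/2$.

Let $\rho\le\min_e\Delta_e/4$, and let $\mathcal B=\prod_j[l_j,l'_j]\subseteq[-\rho,\rho]^N$ be a box. For $\xi\in[-1,1]^N$ and $\pi\in\Pi$, put

$$
\Gamma(\xi,\pi)=m_0(\xi)+2\beta_{\max}\sum_e\big(\pi_eX_{j(e)}-X_{i(e)}\big)^++M\sum_j\operatorname{dist}(\xi_j,[l_j,l'_j]).
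$$

Here $M$ is chosen, independently of $\mathcal B$ and $\pi$, larger than the $\ell_1$-Lipschitz constant in $\xi$ of the first two terms. Every minimizer of $\Gamma$ then has $\xi\in\mathcal B$. Let $\Gamma^*$ be the minimum.

**Lemma 3.**

*(a) For rational $\mathcal B$, one can compute in polynomial time a rational $\alpha$ and a network with $r$ integer budgets such that $WC=\alpha+\Gamma^*$. The network is acyclic, has $O(rN^2)$ nodes, and all its source-sink paths have four arcs.*

*(b) If $\xi\in\mathcal B$, $\pi\in\Pi$ and $\Gamma(\xi,\pi)\le0$, then $\Theta(\xi)\le\Gamma(\xi,\pi)$.*

*(c) If $\xi\in\mathcal B$ and $G_k(\xi)\ge0$ for all $k$, then $\Gamma^*\le m_0(\xi)$.*

*Proof.* (a) The network has three inner layers: districts, routes and shelters. A district $d$ is lossless and receives at most $S_d$ units from $s$. A route $q$ has factor $p_q$ and leads from one district to one shelter $j(q)\in\{0,\dots,N\}$. A shelter $j\ge1$ is lossless and has an arc of capacity $u_{jt}$ to $t$. Shelter $0$ has factor $\frac12$ and also leads to $t$. All remaining capacities equal $S=\sum_dS_d$ and are redundant.

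Pricing the capacity of shelter $j$ at $1-X_j/2$, duality gives

$$
f^*(p)=\min_{X\in[0,2]^N}\ \frac12\sum_dS_d\max_{q\text{ leaves }d}p_qX_{j(q)}+\sum_{j\ge1}u_{jt}\Big(1-\frac{X_j}2\Big).\tag{5}
$$

A term $\kappa\max\{aX_i,a'X_j\}$ with $\kappa>0$ and $a,a'\in[0,2]$ is thus produced by a district with supply $4\kappa$ and two routes with factors $a/2$ and $a'/2$. A term $\kappa aX_j$ needs only one route. A term $-\kappa X_j$ with $j\ge1$ is produced, up to a constant, by adding $2\kappa$ to $u_{jt}$. Up to a constant, $\Gamma$ is a sum of such terms, because

$$
\begin{aligned}
(\pi_eX_j-X_i)^+&=\max\{\pi_eX_j,X_i\}-X_i,\\
\operatorname{dist}(\xi_j,[l,l'])&=\max\{X_j,(1+l)X_0\}+\max\{X_j,(1+l')X_0\}-X_j-(1+l').
\end{aligned}
$$

Each $\pi_e$ occurs at exactly one route. The routes belonging to $E_k$ form region $k$.

(b) Since $X_j\ge\frac12$, we have $\pi_e\le X_{i(e)}/X_{j(e)}+2(\pi_eX_{j(e)}-X_{i(e)})^+$. The constraints of $\Pi$ therefore give $0\le G_k+\Gamma-m_0$. As $m_0\le\Gamma\le0$, it follows that $L_k+|m_0|\le(\Lambda-2)m_0+\Gamma\le\Gamma$.

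(c) Take $\pi_e=X_{i(e)}/X_{j(e)}$. This lies in $\Pi$ by the choice of $\rho$. □

## 5 Two Budgets

Theorem 1(a) does not extend to a second budget, even with a larger constant bound on the degree.

**Theorem 2.** *For every $N\ge3$ there is an instance with rational data, two budgets and $O(N^2)$ nodes for which $WC$ has degree at least $2^{N-2}$ over $\mathbb Q$. The network is acyclic and its source-sink paths have four arcs.*

The proof is given in Appendix A. It does not bound the encoding length of the data.

## 6 Three Budgets

### 6.1 Simulating a quartic form

Three admissible functions suffice to reproduce any quartic form near the origin, with an error of prescribed sign.

**Proposition 1.** *Given a rational quartic form $h$ on $\mathbb R^n$ and a sign $\pm$, one can compute in polynomial time admissible functions $L_1,L_2,L_3$ in $N$ variables, rationals $C\ge1$ and $\rho_0>0$, and distinct coordinates $\tau_1,\dots,\tau_n,v$ of $\xi$ with the following properties. Put*

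$$
(h_{\rm lo},h_{\rm up})=\begin{cases}(h,\ h+C|\tau|^5)&\text{for the sign }+,\\ (h-C|\tau|^5,\ h)&\text{for the sign }-.\end{cases}
$$

*(a) If $\|\xi\|_\infty\le\rho_0$ and $v\ge0$, then $\Theta(\xi)\ge h_{\rm lo}(\tau)$.*

*(b) Every $\tau$ with $C|\tau|\le\rho_0$ extends to a point $\xi$ with $v\ge0$, $\|\xi\|_\infty\le C|\tau|$, $m_0(\xi)=0$ and $\Theta(\xi)\le h_{\rm up}(\tau)$.*

The proof is given in Appendix B. We first find a large subspace of $T$ on which the cubic part of $\xi^\top W^0\psi(\xi)$ also vanishes. Small perturbations of $W^0$ then let us subtract any sum of squares from the quartic part. One curved constraint, enforced by the third budget, adds a large multiple of the fourth power of the norm and fixes the sign of the error.

### 6.2 Evaluating a solution

**Theorem 3.** *Deciding $WC<\alpha$ is $\exists\mathbb R$-complete. Hardness holds for three integer budgets, without improvements, in acyclic networks whose source-sink paths have four arcs.*

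*Proof.* Membership follows from (1), by quantifying over $p$, the potentials, and auxiliary variables for the positive parts.

For hardness, let $h$ be as in Fact 1 and apply Proposition 1 with the sign $+$. Use Lemma 3 with $0<\rho\le\rho_0$, where the box has the interval $[0,\rho]$ for $v$ and $[-\rho,\rho]$ for all other coordinates. We show that $\Gamma^*<0$ if and only if $h$ takes a negative value.

If $\Gamma^*<0$, Lemma 3(b) gives $\xi\in\mathcal B$ with $h(\tau)\le\Theta(\xi)<0$.

Conversely, let $h(\tau)<0$. By homogeneity we can shrink $\tau$ until $h(\tau)+C|\tau|^5<0$ and $C|\tau|<\rho$. Proposition 1(b) gives $\xi\in\mathcal B$ with $m_0=0$ and $G_k=-L_k>0$ for all $k$. Decreasing $\tau_1$ slightly keeps $\xi\in\mathcal B$ and $G_k>0$, and makes $m_0$ negative. By Lemma 3(c), $\Gamma^*<0$. □

Since mixed-integer linear feasibility is in NP, no polynomial-time construction can express this separation problem as a mixed-integer linear program unless $\mathrm{NP}=\exists\mathbb R$.

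### 6.3 Choosing the improvements

We use the following form of Fact 2, derived in Appendix C.

**Lemma 4.** *Given a rational quartic form $h(\sigma,y)$, it is $\exists\forall\mathbb R$-hard to decide whether some $\sigma$ satisfies $h(\sigma,y)>0$ for all $y$. The forms produced by the reduction satisfy*

$$
h(\sigma,y)\ge\tfrac12\big(|y|^2-2|\sigma|^2\big)^2 .\tag{6}
$$

**Theorem 4.** *For divisible improvements, deciding $OPT>\alpha$ is $\exists\forall\mathbb R$-complete. Hardness holds for three integer uncertainty budgets and unit improvement costs, in acyclic networks whose source-sink paths have four arcs.*

*Proof.* By (1) and compactness, $OPT>\alpha$ holds if and only if there is a feasible $z$ such that $\Phi>\alpha$ for all scenarios and all corresponding potentials. This proves membership.

Let $h$ be as in Lemma 4, with $\sigma\in\mathbb R^n$. Apply Proposition 1 with $\tau=(\sigma,y)$ and the sign $-$. Choose $0<\rho\le\rho_0$ small enough for Section 4.2, and so that $|y|<1/(256C)$ on $[-\rho,\rho]^N$. Put $\rho'=\rho/(2Cn)$.

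For $\sigma\in[-\rho',\rho']^n$, let $\mathcal B(\sigma)$ fix the first $n$ coordinates of $\tau$ to $\sigma$, restrict $v$ to $[0,\rho]$, and restrict all other coordinates to $[-\rho,\rho]$. Let $\Gamma^*(\sigma)$ be the resulting minimum.

In the network of Lemma 3, a fixed coordinate $\xi_j=\sigma_a$ contributes

$$
M|\xi_j-\sigma_a|=2M\max\{X_j,(1+\sigma_a)X_0\}-MX_j-M(1+\sigma_a).
$$

So $\sigma_a$ occurs at a single route, whose factor is $(1+\sigma_a)/2$. The last term is one of the constants omitted from the network. To compensate, we add for each $a$ a one-route district that produces the term $M(1+\sigma'_a)X_0$ in (5).

We make these $2n$ routes improvable, with base factor $(1-\rho')/2$, improvement $\rho'$ and cost 1. Thus $\sigma_a=\rho'(2z_a-1)$ and $\sigma'_a=\rho'(2z'_a-1)$. For a computable constant $\alpha$,

$$
WC(z,z')=\alpha+M\sum_a(\sigma_a+\sigma'_a)+\Gamma^*(\sigma).
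$$

With $B=n$, the improvement budget says $\sum_a(\sigma_a+\sigma_a')\le0$, and $\sigma'=-\sigma$ is always feasible. Hence $OPT=\alpha+\max_\sigma\Gamma^*(\sigma)$.

Suppose that for every $\sigma$ there is a $y$ with $h(\sigma,y)=0$. For $\sigma\in[-\rho',\rho']^n$, inequality (6) gives $|(\sigma,y)|=\sqrt3|\sigma|\le\rho/C$. Proposition 1(b) yields $\xi\in\mathcal B(\sigma)$ with $m_0=0$ and $\Theta\le0$. By Lemma 3(c), $\Gamma^*(\sigma)\le0$. So $OPT\le\alpha$.

Otherwise there is a unit vector $\hat\sigma$ with $h(\hat\sigma,y)>0$ for all $y$. Let $c>0$ be the minimum of $h(\hat\sigma,y)$ over $|y|\le2$. Choose $0<\lambda\le\rho'$ with $c\lambda^4>C(3\lambda)^5$, and put $\sigma=\lambda\hat\sigma$. Consider any $\xi\in\mathcal B(\sigma)$.

- If $|y|\le2\lambda$, then $h(\sigma,y)\ge c\lambda^4>C|\tau|^5$.
- If $|y|>2\lambda$, then (6) gives $h(\sigma,y)\ge|y|^4/8>C(2|y|)^5\ge C|\tau|^5$.

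By Proposition 1(a), $\Theta>0$ on $\mathcal B(\sigma)$. Lemma 3(b) now implies $\Gamma^*(\sigma)>0$, so $OPT>\alpha$. □

## 7 Conclusion

We studied robust flows with losses over budgeted polytopes, including their non-extreme points. With one budget, a worst case needs at most one square root, and the separation problem is in NP. With two budgets, the algebraic degree is unbounded. With three, separation is as hard as solving arbitrary systems of real polynomial inequalities, and divisible improvements raise the strict threshold problem to the second level of the real hierarchy.

The reductions for three budgets use exponentially large numbers and exact thresholds. Exactness is essential: by (1), $f^*$ is Lipschitz, so rounding $w$ down gives a short scenario whose value is within any given additive tolerance of $WC$.

Two questions remain open. For two budgets, we only know that separation is NP-hard and lies in $\exists\mathbb R$. For one budget, it would be useful to turn Lemma 1 into a formulation that is efficient in practice.

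## A Proof of Theorem 2

**A base instance.** Let $L=\xi^\top(W^0+I/N)\psi(\xi)$ and $L_{1,2}=L\pm m_1$. By (4),

$$
\Theta=\frac{|\xi|^2}N+O(|\xi|^3)+\big(1+O(|\xi|)\big)\big(|m_0|+|m_1|\big).
$$

So $\Theta>0$ on $\mathcal B\setminus\{0\}$ for $\mathcal B=[-\rho,\rho]^N$ and small $\rho<\min_e\Delta_e/4$. By Lemma 3, $\Gamma^*=0$, and every minimizer has $\xi=0$. For large $\Lambda$, each ratio $X_i/X_j$ with $0\le i\ne j\le N$ has a strictly positive coefficient $\beta^k_{ij}$ in $G_k$.

**Perturbation.** We now treat $\omega=(\beta^1,\beta^2,b_1,b_2,\mu)$ as a free parameter vector near its base value $\omega^0$, where $b_1=b_2=0$. Consider

$$
\min\{\mu^\top\xi:\ G_1(\xi)\ge b_1,\ G_2(\xi)\ge b_2,\ \xi\in\mathcal B\}.\tag{7}
$$

Define $\Gamma$ as in Section 4.2, with first term $\mu^\top\xi$ and budgets $(|E_k|-b_k/\beta_{\min})/2$. For rational $\omega$, the same construction gives a network for which $WC-\Gamma^*(\omega)$ is rational.

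We claim that $\Gamma^*(\omega)$ equals (7) for $\omega$ near $\omega^0$. It is at most (7), as in Lemma 3(c). Conversely, take a minimizer of $\Gamma$ and put $d=\Gamma^*(\omega)-\mu^\top\xi\ge0$. As in Lemma 3(b), $G_k(\xi)+d\ge b_k$. The objective and its compact domain vary continuously with $\omega$, so $\xi$ and $d$ tend to $0$ as $\omega\to\omega^0$. Near the origin we have $\partial G_k/\partial\xi_1\ge\mu_1$, because $\Lambda\ge3$. Increasing $\xi_1$ by $d/\mu_1$ therefore gives a feasible point of (7) with value $\Gamma^*(\omega)$.

This optimal point is close to $0$, so it is interior to $\mathcal B$. At $\omega^0$ and $\xi=0$, the three vectors $\mu$ and $\nabla G_{1,2}=\Lambda\mu\mp\nabla m_1$ are pairwise linearly independent, and this persists nearby. The Karush–Kuhn–Tucker conditions thus hold with two nonzero multipliers:

$$
b_1=G_1(\xi),\qquad b_2=G_2(\xi),\qquad\mu=\theta_1\nabla G_1(\xi)+\theta_2\nabla G_2(\xi).\tag{8}
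$$

**The degree.** Equations (8) define a map $\phi:(X,\theta,\beta^1,\beta^2)\mapsto\omega$ between complex manifolds of equal dimension, where $X\in(\mathbb C\setminus\{0\})^N$. Both $\phi$ and $\nu=\mu^\top\xi$ are Laurent polynomials over $\mathbb Q$ in these variables.

Let $\omega^1$ be the parameter vector for which $\mu=(1,\dots,1)$ and the first two equations of (8) read $\sum_{i<N}4^i/X_i=1$ and $X_N=1$. Its fiber is finite. It consists of the points

$$
X_i=\epsilon_i2^i\kappa\ \ (i<N),\qquad X_N=1,\qquad\theta=(-\kappa^2,1),\qquad\kappa=\sum_{i=1}^{N-1}\epsilon_i2^i,
$$

for $\epsilon\in\{\pm1\}^{N-1}$. On this fiber, $\nu=\kappa^2+1-N$ takes $2^{N-2}$ distinct values.

A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. Hence $\nu$ takes at least $2^{N-2}$ values on the fiber of every $\omega$ near $\omega^1$. In particular $\phi$ is dominant, so there is an irreducible $F\in\mathbb Q[\omega,Y]$ with $F(\phi,\nu)\equiv0$. Its degree in $Y$ is at least $2^{N-2}$.

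By Hilbert's irreducibility theorem [Lan83, Chapter 9], the rational $\omega$ for which $F(\omega,Y)$ remains irreducible of the same degree are dense in the real parameter space. Choose one near $\omega^0$. By (8), $\Gamma^*(\omega)$ is a root of $F(\omega,Y)$. □

## B Proof of Proposition 1

No network occurs in this appendix, so we reuse the letters $s,t,y,z$.

All constants, including those in $O(\cdot)$ and those that specify "small", are rationals computable in polynomial time. Indeed, our functions are sums of polynomially many rational expressions of bounded degree. Their expansions follow from $\psi(a)=a-a^2+a^3-a^4/(1+a)$, and remainders are bounded by summing absolute values of coefficients. The other operations are rational linear algebra, and there is a fixed number of successive stages.

**Step 1: a subspace without cubic terms.** Let $N=12m$, with $m$ fixed in Step 2, and split the indices into $m$ consecutive blocks of length 12. Define

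$$
\sum_{k=0}^5c_kx^k=(1-x)(1-x/16)^3(1-x/256).
$$

Let $b^a\in\mathbb R^N$ equal $(c,-16^{-4}c)$ on block $a$ and zero elsewhere. Its first entry in that block is $c_0=1$.

Placed on any six consecutive indices, $c$ is orthogonal to the sequences

$$
1,\qquad16^i,\qquad i\,16^i,\qquad i^2\,16^i,\qquad256^i .\tag{9}
$$

In particular, $b^a\in T$. We claim that

$$
\sum_{i,j}W^0_{ij}\xi_i\xi_j^2=0\qquad\text{for all }\xi\in\operatorname{span}\{b^1,\dots,b^m\}.\tag{10}
$$

Fix a half-block and an index $j$ outside it. As $i$ runs through the half-block, $W^0_{ij}$ is a linear combination of the sequences (9). So only pairs $i,j$ in the same half-block contribute to (10). Finally, $W^0_{i+6,j+6}=16^{12}W^0_{ij}$ and $(-16^{-4})^3=-16^{-12}$, so the two halves of each block cancel.

**Step 2: coordinates.** Write $t=(\tau,v)\in\mathbb R^{n+1}$ and

$$
\tilde h(t)=h(\tau)+(v^2-|\tau|^2)^2 .
$$

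Let $D=\binom{n+2}2$ and $m=2D+1$. We give the first coordinates of the $m$ blocks the names

$$
t_a\ \ (1\le a\le n+1),\qquad y_{ab}\ \ (1\le a<b\le n+1),\qquad z_0,\dots,z_D .
$$

Let $T_0\subseteq T$ be the subspace of $\operatorname{span}\{b^1,\dots,b^m\}$ on which $y_{ab}=t_a+t_b$ for all $a<b$. Then $(t,z)$ are coordinates on $T_0$. Extend $m_0,m_1$ to a rational basis of the linear forms that vanish on $T_0$, and write the additional forms as $\zeta=Z\xi$. Now $(t,z,\zeta,m_0,m_1)$ are linear coordinates on $\mathbb R^N$.

Choose $\delta>0$ such that all entries of $\delta Z^\top Z$ have absolute value at most $1/(3N)$, and put

$$
L'=\xi^\top(W^0+\delta Z^\top Z)\psi(\xi).
$$

We expand $L'$ on $T$, giving weight 1 to $t$ and weight 2 to $z$ and $\zeta$. By (4), the quadratic part is $\delta|\zeta|^2$. By (10), the cubic part vanishes for $\zeta=0$, so each of its monomials contains an entry of $\zeta$. Hence there are no terms of weight below 4. The terms of weight 4 are $\delta|\zeta|^2$, terms $\zeta_it_at_b$, and a quartic form in $t$. Completing squares, they sum to

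$$
\delta|\zeta-g(t)|^2+J(t),
$$

where $g$ is a vector of rational quadratic forms and $J$ is a rational quartic form.

**Step 3: prescribing the quartic part.** With respect to the $D$ monomials $t_at_b$, $a\le b$, the form $|t|^4$ has a positive definite diagonal Gram matrix. For large $\kappa>0$, the form $J-\tilde h+\kappa|t|^4$ therefore has a positive definite rational Gram matrix. Symmetric Gaussian elimination gives

$$
J-\tilde h+\kappa|t|^4=\sum_{k=1}^D\lambda_kq_k(t)^2\tag{11}
$$

with rational $\lambda_k>0$ and rational quadratic forms $q_k$.

Let $j$ range over the coordinates named $t_a$ or $y_{ab}$, and let $\ell_j(t)$ be $t_a$ or $t_a+t_b$, respectively. On $T$, the difference $\xi_j-\ell_j(t)$ is linear in $\zeta$. The squares $\ell_j^2$ span all quadratic forms, so we can write $q_k=\sum_jc_{kj}\ell_j^2$. The function

$$
\Omega(z,y)=y\psi(z)-z\psi(y)=\frac{yz(y-z)}{(1+y)(1+z)}
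$$

has no quadratic part. On $T$, the expression $\Omega(z_k,\xi_j)$ equals $z_k\ell_j(t)^2$ plus terms of weight at least 5. Define

$$
L=L'+\kappa\varepsilon^2z_0\psi(z_0)+\sum_{k=1}^D\Big(\frac{\varepsilon^2}{\lambda_k}z_k\psi(z_k)-2\varepsilon\sum_jc_{kj}\Omega(z_k,\xi_j)\Big).
$$

This is again of the form $\xi^\top W\psi(\xi)$. We choose $\varepsilon>0$ so small that the new terms change each matrix entry by at most $1/(3N)$.

Put $s=\varepsilon z_0$. The part of weight 4 of $L-L'$ on $T$ is

$$
\kappa s^2+\sum_k\lambda_k^{-1}(\varepsilon z_k-\lambda_kq_k)^2-\sum_k\lambda_kq_k^2 .
$$

Let $e$ be the vector formed by $\zeta-g(t)$ and the numbers $\varepsilon z_k-\lambda_kq_k(t)$, $k\ge1$. By (11), for small $\xi\in T$,

$$
L=\tilde h(t)+\kappa(s^2-|t|^4)+Q(e)+O\big((|t|+|s|^{1/2}+|e|^{1/2})^5\big),\tag{12}
$$

where $Q$ is a positive definite diagonal quadratic form.

**Step 4: a curved constraint.** For a rational $\eta$ to be chosen, let

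$$
H=s\big(1-\eta\psi(v)\big)-\sum_at_a\psi(t_a),\qquad\mathcal M=\{m_0=m_1=H=0\}.
$$

From now on $\xi$ is small and $v\ge0$. In particular, we require $|t|\le\frac12$ and $|\eta|v\le\frac12$. The equation $H=0$ means

$$
s=s^*(t):=\frac{\sum_at_a\psi(t_a)}{1-\eta\psi(v)} .
$$

We have $0\le s^*\le4|t|^2$ and $(s^*)^2=|t|^4(1-\eta\psi(v))^{-2}+O(|t|^5)$, with a constant independent of $\eta$.

For $|a|\le\frac12$, the number $(1-a)^{-2}-1$ is $a$ times a factor in $[1,6]$. Also $v/2\le\psi(v)\le v$. Thus $(1-\eta\psi(v))^{-2}=1+\chi\eta v$ for some $\chi\in[\frac12,6]$. On $\mathcal M$, equation (12) becomes

$$
\big|L-\tilde h(t)-\chi\kappa\eta v|t|^4-Q(e)\big|\le C_1\big(|t|^5+|e|^{5/2}\big),
$$

where $C_1>0$ does not depend on $\eta$.

We now set $\eta=\pm4C_1/\kappa$, using the given sign. For small $e$ we have $C_1|e|^{5/2}\le Q(e)$. Hence, on $\mathcal M$,

$$
L\ge\tilde h(t)\pm4\chi C_1v|t|^4-C_1|t|^5,\tag{13}
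$$

$$
L\le\tilde h(t)\pm4\chi C_1v|t|^4+C_1|t|^5\qquad\text{if }e=0.\tag{14}
$$

Let $C\ge800C_1$. We show that $L\ge h_{\rm lo}$ on $\mathcal M$. For either sign, (13) gives $L\ge\tilde h-25C_1|t|^5$.

- If $\min\{v,|\tau|\}<|t|/2$, then $\tilde h\ge h+|t|^4/4$. So $L\ge h$ for small $t$.
- Otherwise, for the sign $+$, we have $4\chi v\ge|t|$, and (13) gives $L\ge h$.
- Otherwise, for the sign $-$, we have $|t|\le2|\tau|$, so $L\ge h-800C_1|\tau|^5$.

Next, given a small $\tau$, take the point of $\mathcal M$ with $v=|\tau|$ and $e=0$. There $\tilde h=h$ and $|t|=\sqrt2|\tau|$, so (14) gives $L\le h_{\rm up}$ for either sign. This point satisfies $\|\xi\|_\infty\le C|\tau|$ once $C$ is large enough.

**Step 5: enforcing the constraints.** The function $H$ is a linear function plus a term $\xi^\top W\psi(\xi)$. Choose $\gamma>0$ such that the matrix of $\gamma H$ has entries of absolute value at most $1/(3N)$, and put

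$$
L_1=L+\gamma m_1,\qquad L_2=L+\gamma H,\qquad L_3=L-\gamma m_1-\gamma H .
$$

These functions are admissible by Lemma 2. On $\mathcal M$ we have $\Theta=L$, so the last paragraph of Step 4 proves (b).

For (a), the inequality $\max\{a,b,-a-b\}\ge(|a|+|b|)/4$ gives

$$
\Theta\ge L+|m_0|+\frac\gamma4\big(|m_1|+|H|\big).\tag{15}
$$

Given $\xi$, let $\xi'\in\mathcal M$ have the same coordinates $t,\zeta,z_1,\dots,z_D$. The difference $\xi-\xi'$ is linear in $(m_0,m_1,s-s^*(t))$, and $|s-s^*(t)|\le2|H|$. In particular $|\xi'|=O(|\xi|)$. Since $\nabla L(0)=0$,

$$
|L(\xi)-L(\xi')|=O(|\xi|)\cdot\big(|m_0|+|m_1|+|H|\big).
$$

For sufficiently small $\rho_0$, this is dominated by the penalty terms in (15). Therefore $\Theta(\xi)\ge L(\xi')\ge h_{\rm lo}(\tau)$. □

## C Proof of Lemma 4

Take a sentence as in Fact 2. For a unit vector $\sigma\in\mathbb R^{2a}$, consider the following system in $x\in[-1,1]^a$ and $x'\in[-1,1]^b$:

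$$
x_i(\sigma_{2i-1}^2+\sigma_{2i}^2)=\sigma_{2i-1}^2-\sigma_{2i}^2\quad(i=1,\dots,a),\qquad\varphi(x,x').\tag{16}
$$

For every $\sigma$, some $x\in[-1,1]^a$ solves the equations, and every such $x$ is the unique solution for some $\sigma$. So the sentence is true if and only if (16) is solvable for every unit vector $\sigma$. Replacing $\sigma$ by $-\sigma$ does not change the system.

We turn (16), including its bounds, into equations of degree at most two. Write all atoms in the form $P\ge0$, and introduce a variable for every arithmetic subterm. For each atom, add variables $e,r,r'$ with $e=r^2$ and $P+e=r'^2$. Give each conjunction the sum of the $e$-variables of its two parts, and each disjunction their product. Finally, require the $e$-variable of the whole formula to be zero.

This preserves solvability. If there is a solution, the choice $e=(-P)^+$ at the atoms gives one whose norm is at most exponential in a polynomial of the input length. After scaling the unknowns and adding a slack variable, we may therefore require that their vector $y'$ has norm 1.

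Homogenize the equations with a variable $y_0$ to obtain quadratic forms $q_i(\sigma,y',y_0)$. With $y=(y_0,y')$, put

$$
h(\sigma,y)=\sum_iq_i^2+(y_0^2-|\sigma|^2)^2+(|y'|^2-|\sigma|^2)^2 .
$$

This form satisfies (6). For a unit vector $\sigma$, a zero of $h(\sigma,\cdot)$ has $y_0=\pm1$. Such a zero exists if and only if (16) is solvable for $\sigma$ or, equivalently, for $-\sigma$. By homogeneity, the sentence is false if and only if some $\sigma$ has $h(\sigma,y)>0$ for all $y$. □
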